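\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{$p$-Norm Regression in $\nnz(A)+d^{\omega}+d^{p/2}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{n\times d}$ with $n\ge d$, and fix $1<p<\infty$. We solve $\min\norm{Ax-b}_p^p$ to high accuracy with $\Ot_p(\nnz(A)+d^\omega+d^{p/2})$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. Ghadiri, Peng and Vempala obtained $\Ot_p(\nnz(A)+d^4)$ for $p\le2$, and Jambulapati, Lee, Liu and Sidford later lowered the exponent in that range. For $p>2$, the best bound of this form was $\Ot_p(\nnz(A)+d^\omega+d^{p/2+1})$, due to Bubeck, Cohen, Lee and Li. We remove a factor of $d$ from its last term. As a result, every $p\le2\omega$, and in particular $p=4$, admits the running time $\Ot_p(\nnz(A)+d^\omega)$ of least squares. The algorithm allows linear constraints and also solves the dual problem.
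\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$ with $n\ge d$, and let $b\in\R^n$, $C\in\R^{d\times d}$ and $v\in\R^d$. We study $p$-norm regression in its primal and dual forms:
\begin{itemize}
\item[(P1)] $\min_{Cx=v}\norm{Ax-b}_p^p$,
\item[(P2)] $\min_{A^\top z=v}\norm{z}_p^p$.
\end{itemize}
A \emph{high-accuracy} algorithm finds a $(1+\epsilon)$-approximation in time polylogarithmic in $1/\epsilon$. It runs in \emph{input sparsity time} if its cost is $\Ot(\nnz(A)+\mathrm{poly}(d))$, and we call $\mathrm{poly}(d)$ its \emph{additive term}. The benchmark is least squares, whose additive term is $d^\omega$ \cite{CW13,NN13}.

For $p<2$, progress on (P1) has come from sampling. Iterative refinement \cite{AKPS19} reduces the problem to a few residual problems, each of which need only be solved up to a constant factor. Ghadiri, Peng and Vempala \cite{GPV21} sampled a residual problem down to $\Ot(d^3)$ rows, and Jambulapati, Lee, Liu and Sidford \cite{JLLS24} showed that $\Ot(d)$ rows suffice.

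For $p>2$, a sample needs about $d^{p/2}$ rows, and these can hold $d^{p/2+1}$ entries. The algorithm of Bubeck, Cohen, Lee and Li \cite{BCLL18} has this same additive term. Is it necessary? For example, can $4$-norm regression be solved as fast as least squares? We show the following.
\begin{enumerate}
\item The additive term can be lowered to $d^\omega+d^{p/2}$ for every $p>1$. It is therefore $d^\omega$ for all $p\le4$, whatever the value of $\omega$.
\item For $p>4$ and $n<d^{p/2}$, the term $d^{p/2}$ can be lowered further, to $d^2(n/d)^{(p-4)/(p-2)}$.
\end{enumerate}

\subsection{Results}

Table~\ref{tab} summarizes the comparison with earlier work.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Range of $p$ & Earlier additive term & This paper\\
\midrule
$1<p<2$ & $d^4$ \cite{GPV21}, then $d^{\omega_0}$ \cite{JLLS24} & $d^\omega$\\
$2\le p\le2\omega-2$ & $d^\omega$ \cite{BCLL18} & $d^\omega$\\
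$2\omega-2<p\le2\omega$ & $d^{p/2+1}$ \cite{BCLL18} & $d^\omega$\\
$p>2\omega$ & $d^{p/2+1}$ \cite{BCLL18} & $d^{p/2}$\\
\bottomrule
\end{tabular}
\caption{High-accuracy input sparsity algorithms for (P1). The exponent $\omega_0\ge\omega$ is defined in Theorem~\ref{thm:jlls}. Our bounds for (P2) are obtained by replacing $p$ with $p/(p-1)$.}
\label{tab}
\end{table}

Our starting point is the input sparsity theorem of \cite{GPV21} and its later improvement.

\begin{theorem}[Ghadiri--Peng--Vempala \cite{GPV21}]\label{thm:gpv}
Problem (P1) for $1<p\le2$, and problem (P2) for $p\ge2$, can be solved to high accuracy in time $\Ot_p(\nnz(A)+d^4)$.
\end{theorem}

\begin{theorem}[Jambulapati--Lee--Liu--Sidford {\cite[Theorem 1.2]{JLLS24}}]\label{thm:jlls}
For $1<p\le2$, unconstrained (P1) can be solved to high accuracy in time $\Ot_p(\nnz(A)+d^{\omega_0})$. Here $\omega_0=\max\{\omega,\frac{13}{6},\frac{5-\alpha}{2}\}$, and $\alpha$ is the dual exponent of matrix multiplication.
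\end{theorem}

For $p>2$, the best input sparsity bound that we know of is the following.

\begin{theorem}[Bubeck--Cohen--Lee--Li {\cite[Theorem 2]{BCLL18}}]\label{thm:bcll}
For $p\ge2$, unconstrained (P1) can be solved to high accuracy in time
\[
\Ot_p\Big(\nnz(A)\big(1+d^{1/2}n^{-1/p}\big)+n^{1/2-1/p}d^2+d^\omega\Big)\le\Ot_p\big(\nnz(A)+d^\omega+d^{p/2+1}\big).
\]
\end{theorem}

Our main result improves these bounds. Define
\[
D_p(n,d)=\begin{cases}d^2&\text{if }p\le4,\\ \min\big\{d^{p/2},\ d^2(n/d)^{\frac{p-4}{p-2}}\big\}&\text{if }p>4.\end{cases}
\]

\begin{theorem}[Input sparsity time for every $p$]\label{thm:main}
Fix $1<p<\infty$ and let $q=p/(p-1)$. Let $A\in\R^{n\times d}$ have full column rank, let $Cx=v$ be feasible, and let $0<\epsilon<1$. With high probability, a feasible point whose value is at most $1+\epsilon$ times the optimum can be found
\begin{enumerate}
\item for (P1), in time $\Ot_p(\nnz(A)+d^\omega+D_p(n,d))\le\Ot_p(\nnz(A)+d^\omega+d^{p/2})$;
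\item for (P2), in time $\Ot_p(\nnz(A)+d^\omega+D_q(n,d))\le\Ot_p(\nnz(A)+d^\omega+d^{q/2})$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion of results.}
Theorem~\ref{thm:main} extends the $d^4$ bound of Theorem~\ref{thm:gpv} for (P1) from $p\le2$ to $p\le8$. At $p=4$ it lowers the additive term from $d^3$ to $d^\omega$. The main contribution is the range $p>2$. For $p\le2$ the hard work is done by the sparsifier of \cite{JLLS24}, and we add only a short argument that replaces $\omega_0$ by $\omega$. Jiang, Kyng and Z\"ocklein \cite{JKZ26} recently closed the analogous gap for dense linear programs.

Several other bounds are known for $p>2$. The one in \cite{GPV21} multiplies $\nnz(A)$ by a power of $n$. For $p<4$, \cite{ABKS21} solves $\Ot(d^{p(p-2)/(6p-4)})$ linear systems on $\Ot(d^{p/2})$ sampled rows. The algorithm of \cite{JLS22} takes time $\Ot_p(d^{(p-2)/(3p-2)}(\nnz(A)+d^\omega))$. Interior point methods for tall dense problems \cite{BLSS20,BLL21} cost at least $nd$. For a concrete comparison, take $p=4$, $n=d^{1.5}$ and $\nnz(A)=d^{2.4}$. Then Theorem~\ref{thm:bcll} gives $d^{2.525}$, \cite{JLS22} gives $d^{2.6}$, and $nd=d^{2.5}$, while our running time is nearly linear in $\nnz(A)$.

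The factor of $d$ that we save has a counterpart in sketching. For $p>2$, approximating $\norm{Ax}_p$ for all $x$ at once needs $\Omega(d^{p/2+1})$ bits, whereas $\tilde\Theta(d^{p/2})$ bits are necessary and sufficient for one fixed $x$ \cite{LWW20}. These are space bounds, and we prove no lower bound on time. An additive term whose exponent is independent of $p$ remains open. We count arithmetic operations, so Theorem~\ref{thm:main} does not subsume the bit complexity bounds below $d^\omega$ that \cite{GPV21} gives for very sparse matrices.

\section{Technical Overview}

Let $p>2$. Iterative refinement and preconditioning by Lewis weights lead to the following task. We have vectors $u_i$ of norm at most one and weights $w_i$ with $\sum_iw_i=O(d)$ and $\sum_iw_iu_iu_i^\top\preceq I$. In a given affine subspace we must find a point $\xi$ with
\[
\norm{\xi}^2=O(d)\qquad\text{and}\qquad\sum_iw_i|u_i^\top\xi|^p=O_p(d),
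\]
knowing that one exists. Lewis weights were used as a preconditioner in \cite{DLS18,JLS22}.

\subsection{An iteration that moves little}

Each step draws a threshold $\theta\le\sqrt d$ and a sample of $\Ot(d)$ rows. It then pushes $\xi$ back along the sampled rows for which $|u_i^\top\xi|$ is well above $\theta$. This is a block form of the relaxation method for linear inequalities \cite{MS54,NT14}. Threshold $\theta$ is used $\Ot(\theta^{p-2})$ times, and such a step tolerates an additive error $\theta$ in every $u_i^\top\xi$.

A CountSketch with $\Ot(d/\theta^2)$ buckets achieves this error, and each bucket costs $O(d)$ to evaluate. So threshold $\theta$ should cost about
\[
\theta^{p-2}\cdot\frac d{\theta^2}\cdot d=d^2\theta^{p-4}\le d^2+d^{p/2}.
\]
To realize this estimate we prove a stability property. If the run is cut into dyadic intervals of any one length, the squared displacements over these intervals sum to $O_p(d)$ in expectation. The proof uses a past iterate as the comparison point, a device from the analysis of stochastic gradient descent \cite{SZ13}.

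\subsection{Running it in input sparsity time}

There are two obstacles. The preconditioner is dense, so we can neither write down the $u_i$ nor apply the preconditioner in every step. Moreover, sketches must be reused, although the iterates depend on their earlier answers.

We store the iterate as a combination of the original rows and split it into displacements over dyadic time intervals. By stability, few displacements are long, and we apply the preconditioner to each of those. Short displacements need only small sketches. These have $\Ot(d)$ rows in total, so one matrix product applies the preconditioner to all of them in advance.

To deal with reuse, the sketches only propose rows, and the values are computed separately. Dyadic tracking with such a verification step comes from \cite{BLSS20}. Exact verification is too expensive here, so we verify against a fresh Gaussian projection of the displacement, in the spirit of the coordinate-wise embeddings of \cite{LSZ19,SY21}. By stability again, the whole run consumes only $\Ot_p(d)$ Gaussian vectors, which can also be preconditioned in batches.

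\section{Preliminaries}

The rows of $A$ are $a_i^\top$, and $\norm{\cdot}$ is the Euclidean or operator norm. We assume $d\ge2$ and discard zero rows, so $n\le\nnz(A)$. Time means operations on real numbers, including taking fixed powers and drawing uniform or Gaussian variables. We let $\omega\ge2$ be any constant such that $d\times d$ matrices can be multiplied in time $\Ot(d^\omega)$. Inverses, Cholesky factors and orthogonal projections then take the same time. The notation $\Ot$ hides $\mathrm{polylog}(n/\epsilon)$, and a subscript $p$ also hides constants depending on $p$. High probability means $1-n^{-c}$ for any desired constant $c$.

For $r\ge0$ and $y\in\R$ let
\[
\varphi(r,y)=y^2\max\{r,|y|\}^{p-2},\qquad\varphi(r,0)=0.
\]
Up to factors depending on $p$, this is the function $\gamma_p$ of \cite{BCLL18,AKPS19,GPV21}. It satisfies $\varphi(\mu r,\mu y)=\mu^p\varphi(r,y)$ for $\mu>0$, and $\varphi(r,\mu y)\le\mu^{\min\{2,p\}}\varphi(r,y)$ for $0\le\mu\le1$.

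\begin{lemma}[\cite{AKPS19}]\label{lem:bregman}
For $1<p<\infty$ there are $c_p,C_p>0$ such that for all $s,y\in\R$,
\[
c_p\,\varphi(|s|,y)\le|s+y|^p-|s|^p-p\sgn(s)|s|^{p-1}y\le C_p\,\varphi(|s|,y).
\]
\end{lemma}

\begin{definition}[Residual problem]
The input is $A$, a vector $r\in\R^n_{\ge0}$, a number $\sigma>0$, and an affine subspace $\X\subseteq\R^d$ given by $O(d)$ equations. Put $\Gamma(x)=\sum_i\varphi(r_i,a_i^\top x)$. We are promised that $\Gamma(x^*)\le\sigma$ for some $x^*\in\X$. A solution is a point $x\in\X$ with $\Gamma(x)=O_p(\sigma)$.
\end{definition}

We use the following known tools.

\begin{lemma}[Subspace embedding \cite{NN13}]\label{lem:ose}
There is a random matrix $S$ with $\Ot(d)$ rows and $n$ unit columns, each with $\Ot(1)$ nonzeros, such that for any fixed $F$ with $n$ rows and at most $d+1$ columns, $\frac12F^\top F\preceq F^\top S^\top SF\preceq\frac32F^\top F$ with high probability.
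\end{lemma}

\begin{lemma}[Lewis weight overestimates {\cite[Definition 2.4, Lemma 2.5]{JLS22}}]\label{lem:lewis}
Let $p\ge2$. In time $\Ot_p(\nnz(A)+d^\omega)$ one can compute, with high probability, positive weights $\bar w_i$ with $\sum_i\bar w_i\le2d$ and
\[
a_i^\top\Big(\sum_j\bar w_j^{1-2/p}a_ja_j^\top\Big)^{-1}a_i\le\bar w_i^{2/p}\quad\text{for all }i.
\]
\end{lemma}

\begin{lemma}[Sparsification {\cite[Theorem 1.1]{JLLS24}}]\label{lem:sparsify}
Let $\Gamma(x)=\sum_ih_i(a_i^\top x)^2$, where each $h_i:\R\to\R_{\ge0}$ can be evaluated in constant time. Suppose that $|h_i(y)-h_i(y')|\le h_i(y-y')$, and that $h_i(\mu y)\ge\mu^{1/2}h_i(y)$ for $\mu\ge1$. Given $\sigma>0$ and a constant $c>1$, in time $\Ot(\nnz(A)+d^\omega)$ one can compute a nonnegative reweighting $\tilde\Gamma$ of $\Ot(d)$ terms of $\Gamma$ such that, with probability at least $0.9$, $|\tilde\Gamma(x)-\Gamma(x)|\le\Gamma(x)/3$ whenever $\sigma\le\Gamma(x)\le c\sigma$.
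\end{lemma}

\begin{lemma}[CountSketch \cite{CCF04}]\label{lem:cs}
For $k=O(n)$ and $m\ge1$ there is a random matrix $S$ with $O(m\log n)$ rows and $k$ columns, each with $O(\log n)$ nonzeros, with the following property. For fixed $y\in\R^k$, from $Sy$ one computes in time $\Ot(k)$ a vector $y'$ with $\norm{y'-y}_\infty\le2\norm{y}/\sqrt m$ with high probability.
\end{lemma}

\begin{lemma}[Gaussian projection; Bernstein's inequality \cite{Ver18}]\label{lem:gauss}
Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. For fixed $u,\delta$ and $0<\beta\le1$,
\[
\Pr\Big[\Big|\frac1k\sum_j(g_j^\top u)(g_j^\top\delta)-u^\top\delta\Big|>\beta\norm u\norm\delta\Big]\le2e^{-\Omega(\beta^2k)}.
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff bound \cite{Tro12}]\label{lem:chernoff}
Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\E X_i\preceq I$. Then $\Pr[\norm{\sum_iX_i}\ge L]\le d(e/L)^L$ for $L\ge e$.
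\end{lemma}

\section{The Residual Problem for $p>2$ in Input Sparsity Time}

This section proves the following theorem.

\begin{theorem}\label{thm:large}
For $p>2$, the residual problem can be solved with probability at least $1/2$ in time $\Ot_p(\nnz(A)+d^\omega+D_p(n,d))$.
\end{theorem}

We multiply $A$ and $r$ by $(d/\sigma)^{1/p}$, so that $\sigma=d$ throughout the section.

\subsection{Preconditioning and Blocks}

Compute $\bar w$ by Lemma~\ref{lem:lewis}, and let $w_i$ be the least integer power of two that is at least $\max\{\bar w_i,d/n\}$. Put
\[
\hat a_i=w_i^{-1/p}a_i,\qquad H=\sum_iw_i\hat a_i\hat a_i^\top+\sum_ir_i^{p-2}a_ia_i^\top.
\]
By Lemma~\ref{lem:ose} and a Cholesky factorization, compute $R\in\R^{d\times d}$ with $H\preceq R^\top R\preceq3H$.

If $w_i>1$, replace $\hat a_i$ by $w_i$ copies of itself, each of weight one. This preserves all $w$-weighted sums and creates at most $\sum_iw_i\le6d$ rows. The resulting matrix $\hat A$ has $O(n)$ rows and at most $\nnz(A)+6d^2$ nonzeros. The letter $n$ still denotes the original number of rows. Define
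\[
u_i=R^{-\top}\hat a_i,\qquad\Y=R\X,\qquad\xi^*=Rx^*.
\]
The vectors $u_i$ are never computed. Let $P$ be the orthogonal projection onto the linear space $\Y-\Y$.

Let $N=\max_i1/w_i\le n/d$. Give each row of $\hat A$ an independent uniform label $\ell_i\in\{0,\dots,1/w_i-1\}$, and define the samples
\[
G_k=\{i:k\equiv\ell_i \pmod{1/w_i}\},\qquad0\le k<N.
\]
For any fixed labels and a uniform $k$, row $i$ lies in $G_k$ with probability exactly $w_i$. A \emph{block} is the set of all rows with a given weight and label. The blocks partition the rows. There are fewer than $2n/d$ of them, and each $G_k$ is a union of $O(\log n)$ blocks.

\begin{lemma}\label{lem:setup}
This construction takes time $\Ot_p(\nnz(A)+d^\omega)$. For a suitable $L=\Theta(\log n)$, the following hold with probability at least $0.9$.
\begin{enumerate}
\item[(a)] $d/n\le w_i\le1$ and $\norm{u_i}\le1$ for all $i$, and $\sum_iw_i\le6d$.
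\item[(b)] If $\xi=Rx$, then $\Gamma(x)\le\norm\xi^2+\sum_iw_i|u_i^\top\xi|^p$.
\item[(c)] $\sum_iw_i|u_i^\top\xi^*|^p\le d$ and $\norm{\xi^*}^2\le24d$.
\item[(d)] $|G_k|\le Ld$ and $\sum_{i\in G_k}u_iu_i^\top\preceq LI$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The time bound follows from Lemmas~\ref{lem:ose} and~\ref{lem:lewis}. We have $\sum_iw_i\le2\sum_i(\bar w_i+d/n)\le6d$. Increasing the weights preserves the displayed inequality of Lemma~\ref{lem:lewis}, so $\norm{u_i}^2\le\hat a_i^\top H^{-1}\hat a_i\le1$. This gives (a).

Since $p>2$, we have $\varphi(r,y)=\max\{r^{p-2}y^2,|y|^p\}$. Also $\norm{Ax}_p^p=\sum_iw_i|u_i^\top\xi|^p$. Together with $H\preceq R^\top R$, these give (b) and the first part of (c). Using $y^2\le1+|y|^p$, we get $\norm{\xi^*}^2\le3(x^*)^\top Hx^*\le3(6d+d+d)$.

For fixed $k$, the rows lie in $G_k$ independently with probabilities $w_i$, and $\sum_iw_iu_iu_i^\top\preceq I$. So (d) follows from the scalar Chernoff bound, Lemma~\ref{lem:chernoff}, and a union bound over $k$.
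\end{proof}

From now on we fix an outcome of the construction satisfying (a)--(d).

\subsection{The Thresholded Iteration}

Let $\bar\theta$ be the largest power of two not exceeding $\min\{\sqrt d,n^{1/p}\}$, and put
\[
\Theta=\{1,2,4,\dots,\bar\theta\},\qquad Z=\sum_{\theta\in\Theta}\theta^{p-2}.
\]
Let $T$ be the power of two with $LZ\le T<2LZ$. Note that $T=\Ot(\bar\theta^{p-2})\le\Ot(n)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Thresholded block iteration}
\begin{enumerate}
\item Let $\xi_0$ be the point of $\Y$ of least norm.
\item For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $\theta_t\in\Theta$ with $\Pr[\theta_t=\theta]=\theta^{p-2}/Z$, and independently a uniform $k_t\in\{0,\dots,N-1\}$.
\item For each $i\in G_{k_t}$, obtain an estimate $\hat y_i$ with $|\hat y_i-u_i^\top\xi_t|\le\theta_t$.
\item For each $i\in G_{k_t}$, set $z_i=\theta_t\sgn(\hat y_i)$ if $|\hat y_i|>3\theta_t$, and $z_i=0$ otherwise.
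\item Set $\xi_{t+1}=\xi_t-\frac1LP\sum_{i\in G_{k_t}}z_iu_i$.
\end{enumerate}
\item Return $R^{-1}\xi_\tau$ for a uniform $\tau\in\{0,\dots,T-1\}$.
\end{enumerate}
\end{minipage}}
\end{center}

All iterates lie in $\Y$. In this subsection we assume that the bound in Step 2(b) always holds. The estimates may otherwise depend arbitrarily on the draws made so far and on auxiliary randomness independent of all the draws. We write $\E_t$ for expectation given this auxiliary randomness and the draws before step $t$.

\subsubsection{Progress in one step}

We measure progress with a truncated $p$-th power:
\[
\psi(y)=|y|\min\{|y|,\bar\theta\}^{p-1},\qquad\Psi(\xi)=\sum_iw_i\psi(u_i^\top\xi).
\]

\begin{lemma}\label{lem:step}
Let $\zeta\in\Y$ be determined before step $t$. Then
\[
\E_t\norm{\xi_{t+1}-\zeta}^2\le\norm{\xi_t-\zeta}^2+\frac2{LZ}\big(2\Psi(\zeta)+6d-8^{-p}\Psi(\xi_t)\big).
\]
Moreover, the conditional expectation of the number of nonzero $z_i$ in step $t$ is at most $2\Psi(\xi_t)/Z$.
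\end{lemma}

\begin{proof}
Write $\theta=\theta_t$, $y_i=u_i^\top\xi_t$ and $y_i'=u_i^\top\zeta$. We have $P(\xi_t-\zeta)=\xi_t-\zeta$, and Lemma~\ref{lem:setup}(d) gives $\norm{\sum_iz_iu_i}^2\le L\sum_iz_i^2$. Hence
\begin{equation}\label{eq:expand}
\norm{\xi_{t+1}-\zeta}^2-\norm{\xi_t-\zeta}^2\le\frac1L\sum_{i\in G_{k_t}}\big(-2z_iy_i+2z_iy_i'+z_i^2\big).
\end{equation}
If $z_i\ne0$, then $|y_i|>2\theta$ and $y_i$ has the sign of $z_i$. The $i$-th summand is then at most
\[
-2\theta|y_i|+2\theta|y_i'|\mathbf 1[|y_i'|>\theta]+3\theta^2\le2\theta|y_i'|\mathbf 1[|y_i'|>\theta]-\tfrac12\theta|y_i|.
\]
If $z_i=0$, then the summand vanishes and $|y_i|\le4\theta$. In both cases the summand is at most
\[
2\theta\Big(|y_i'|\,\mathbf 1[|y_i'|>\theta]-|y_i/4|\,\mathbf 1[|y_i/4|>\theta]\Big),
\]
which no longer involves the estimates. Put $\chi(y)=|y|\sum_{\theta\in\Theta,\,\theta<|y|}\theta^{p-1}$. Averaging over $\theta_t$ and $k_t$ bounds the expectation of \eqref{eq:expand} by
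\[
\frac2{LZ}\sum_iw_i\big(\chi(y_i')-\chi(y_i/4)\big).
\]

Summing the geometric series gives $\chi\le2\psi$. We also have $\chi(y/4)\ge8^{-p}\psi(y)-1$. Indeed, for $|y|\le4$ the right side is negative. For $|y|>4$, the largest $\theta\in\Theta$ below $|y|/4$ is at least $\min\{|y|,\bar\theta\}/8$, and its term alone suffices. The first claim now follows from $\sum_iw_i\le6d$.

For the second claim, $z_i\neq0$ requires $1\le\theta_t<|y_i|$. So the expected count is at most
\[
\frac1Z\sum_iw_i\sum_{\theta\in\Theta,\,\theta<|y_i|}\theta^{p-2}\le\frac1Z\sum_iw_i\chi(y_i)\le\frac2Z\Psi(\xi_t).\qedhere
\]
\end{proof}

\subsubsection{Convergence}

\begin{lemma}\label{lem:converge}
For all $t\le T$,
\begin{equation}\label{eq:average}
\E\norm{\xi_t-\xi^*}^2\le56d,\qquad\text{and}\qquad\sum_{t<T}\E\Psi(\xi_t)\le28\cdot8^pdLZ=O_p(dT).
\end{equation}
The expected number of nonzero $z_i$ over the whole run is $O_p(Ld)$. With probability at least $0.9$, the output $x$ satisfies $\Gamma(x)=O_p(d)$.
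\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} with $\zeta=\xi^*$. By Lemma~\ref{lem:setup}(c) and the choice of $\xi_0$, we have $\Psi(\xi^*)\le d$ and $\norm{\xi_0-\xi^*}^2\le\norm{\xi^*}^2\le24d$. Summing over the first $t$ steps gives
\[
\E\norm{\xi_t-\xi^*}^2+\frac{2\cdot8^{-p}}{LZ}\sum_{t'<t}\E\Psi(\xi_{t'})\le24d+\frac{16dT}{LZ}\le56d.
\]
This proves \eqref{eq:average}. The count of nonzero $z_i$ follows from the second part of Lemma~\ref{lem:step}.

By Markov's inequality there is $M=O_p(1)$ such that, with probability at least $0.9$, both $\norm{\xi_\tau}^2$ and $\Psi(\xi_\tau)$ are at most $Md$. Let $y_i=u_i^\top\xi_\tau$. We claim that $|y_i|=O_p(\bar\theta)$ for all $i$. If $2\bar\theta>\sqrt d$, this follows from $|y_i|\le\norm{\xi_\tau}$. Otherwise $2\bar\theta>n^{1/p}$. In that case $|y_i|>\bar\theta$ implies $(d/n)|y_i|\bar\theta^{p-1}\le Md$, and so $|y_i|\le2^pM\bar\theta$.

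By the claim, $|y_i|^p=O_p(\psi(y_i))$. Lemma~\ref{lem:setup}(b) now gives $\Gamma(x)=O_p(d)$.
\end{proof}

\subsubsection{Bounding the movement}

A \emph{dyadic interval} is an interval $I=[j\ell,(j+1)\ell]\subseteq[0,T]$, where $j$ is an integer and $\ell\in\{1,2,4,\dots,T\}$. There are $J=1+\log_2T=O(\log n)$ lengths and fewer than $2T$ intervals. The \emph{displacement} over $I$ is $\delta_I=\xi_{(j+1)\ell}-\xi_{j\ell}$.

\begin{lemma}\label{lem:move}
Summing over all dyadic intervals, $\sum_I\E\norm{\delta_I}^2=O_p(Jd)$.
\end{lemma}

\begin{proof}
Put $\beta_t=2\E\Psi(\xi_t)+6d$, so that $\sum_{t<T}\beta_t=O_p(dT)$ by \eqref{eq:average}. For $t'<t$, apply Lemma~\ref{lem:step} with $\zeta=\xi_{t'}$ in steps $t',\dots,t-1$. This gives
\[
\E\norm{\xi_t-\xi_{t'}}^2\le\frac{4(t-t')}T\beta_{t'}.
\]
Fix $\ell$, and let $I=[j\ell,(j+1)\ell]$ with $j\ge1$. For every $t'$ with $(j-1)\ell\le t'<j\ell$,
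\[
\E\norm{\delta_I}^2\le2\E\norm{\xi_{(j+1)\ell}-\xi_{t'}}^2+2\E\norm{\xi_{j\ell}-\xi_{t'}}^2\le\frac{24\ell}T\beta_{t'}.
\]
Average over these $\ell$ values of $t'$ and sum over $j\ge1$. The total is at most $\frac{24}T\sum_{t<T}\beta_t=O_p(d)$. The interval with $j=0$ contributes $O(d)$ by the first part of \eqref{eq:average}. Finally, sum over the $J$ lengths.
\end{proof}

\subsection{Fast Implementation via Sketching}

The cost of the implementation is governed by
\[
\Lambda=\max_{\theta\in\Theta}\ \theta^{-2}\min\{n/d,\ \theta^{p-2}\}\ \ge1.
\]

\begin{lemma}\label{lem:lambda}
We have $\Lambda d^2\le D_p(n,d)$ and $T=\Ot(\Lambda d)$.
\end{lemma}

\begin{proof}
The term of $\theta$ in the maximum is $\min\{(n/d)\theta^{-2},\theta^{p-4}\}$. For $p\le4$ it is at most one. For $p>4$ it is at most $d^{(p-4)/2}$. It is also at most the geometric mean of its two arguments with weights $\frac{p-4}{p-2}$ and $\frac2{p-2}$, which equals $(n/d)^{(p-4)/(p-2)}$. Finally, $\bar\theta^p\le n$ and $\bar\theta^2\le d$ give $\Lambda d\ge\min\{n\bar\theta^{-2},d\bar\theta^{p-4}\}\ge\bar\theta^{p-2}$.
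\end{proof}

\subsubsection{Representing the iterates}

In time $\Ot(\nnz(A)+d^\omega)$ we compute $\xi_0$, $P$, the matrix $K=R^{-1}PR^{-\top}$, and the vector $\hat AR^{-1}\xi_0$ of all values $u_i^\top\xi_0$. We do not store $\xi_t$. Instead we store the vectors
\[
s_0=0,\qquad s_{t+1}=s_t-\frac1L\sum_{i\in G_{k_t}}z_i\hat a_i,
\]
at a cost of $O(d)$ per step and $O(d)$ per nonzero $z_i$. Then $\xi_t=\xi_0+PR^{-\top}s_t$, and the output is $R^{-1}\xi_0+Ks_\tau$. For a dyadic interval $I=[t',t]$ let $s_I=s_t-s_{t'}$. Then
\begin{equation}\label{eq:dual}
\delta_I=PR^{-\top}s_I,\qquad u_i^\top\delta_I=\hat a_i^\top Ks_I.
\end{equation}

\subsubsection{Defining the estimates}

A \emph{probe} is a vector $h=R^{-1}Pg$, where $g$ is a fresh standard Gaussian vector. We generate probes on demand in batches of $d$, at a cost of $\Ot(d^\omega)$ per batch, and never reuse one. By \eqref{eq:dual},
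\[
h^\top s_I=g^\top\delta_I,\qquad\hat a_i^\top h=g^\top Pu_i.
\]

Let $\eta=1/(4J)$. As soon as a dyadic interval $I$ ends, we compute a number $\rho_I$ and a vector $x_I\in\R^d$ such that
\begin{equation}\label{eq:proxy}
\norm{\delta_I}^2\le\rho_I\le2\norm{\delta_I}^2,\qquad|\hat a_i^\top x_I-u_i^\top\delta_I|\le\eta\quad\text{for all }i.
\end{equation}
If $s_I=0$, we set both to zero. Otherwise $\rho_I$ is $3/2$ times the mean of $(h^\top s_I)^2$ over $O(\log n)$ probes. Then $x_I$ is the mean of $(h^\top s_I)h$ over $O((1+\rho_I/\eta^2)\log n)$ further probes. Each probe takes $O(d)$ time to use.

Both parts of \eqref{eq:proxy} hold with high probability by Lemma~\ref{lem:gauss}. For the first, take $u=\delta_I$ and $\beta=1/3$. For the second, take $u=Pu_i$ and $\beta=\min\{1,\eta/\sqrt{\rho_I}\}$, and note that $\norm{Pu_i}\le1$ and $P\delta_I=\delta_I$.

The binary expansion of $t$ splits $[0,t]$ into a set $\mathcal D(t)$ of at most $J$ dyadic intervals, and $\xi_t=\xi_0+\sum_{I\in\mathcal D(t)}\delta_I$. Write $[y]_\theta=y$ if $|y|>3\eta\theta$, and $[y]_\theta=0$ otherwise. In step $t$ we use the estimates
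\begin{equation}\label{eq:estimate}
\hat y_i=u_i^\top\xi_0+\sum_{I\in\mathcal D(t)}[\hat a_i^\top x_I]_{\theta_t}.
\end{equation}
Under \eqref{eq:proxy}, their error is at most $J(\eta+3\eta\theta_t)\le\theta_t$, as Step 2(b) requires. Formula \eqref{eq:estimate} involves no CountSketch. We use sketches only to locate its nonzero terms.

\subsubsection{Finding the nonzero terms}

A \emph{query} $(B,I,\theta)$ asks for the values $[\hat a_i^\top x_I]_\theta$ for all $i$ in the block $B$. Each step needs $\Ot(1)$ queries and combines their answers in time $\Ot(d)$. We store the answers, so no query is computed twice.

\paragraph{Preprocessing.}
Let $\hat A_B$ consist of the rows of $\hat A$ in $B$. For every block $B$ and every $m\in\{1,2,4,\dots\}$ with $m\le Ld$, draw a CountSketch $S_{B,m}$ with parameter $m$, and store $S_{B,m}\hat A_B$ as a sparse matrix. The blocks partition the rows, so this takes time $\Ot(\nnz(\hat A))$.

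Draw all pairs $(\theta_t,k_t)$ in advance. Let $\mathcal B_\theta$ be the set of blocks contained in some $G_{k_t}$ with $\theta_t=\theta$. For each $\theta\in\Theta$ and $B\in\mathcal B_\theta$, compute the dense matrices
\begin{equation}\label{eq:premultiply}
S_{B,m}\hat A_BK\qquad\text{for all stored }m\le m_\theta:=\frac{32Ld}{\Lambda\eta^2\theta^2}.
\end{equation}

\begin{lemma}\label{lem:blocks}
With probability at least $0.95$, we have $|\mathcal B_\theta|=\Ot(\Lambda\theta^2)$ for all $\theta\in\Theta$. In that case the matrices \eqref{eq:premultiply} can be computed in time $\Ot(d^\omega)$.
\end{lemma}

\begin{proof}
Threshold $\theta$ is drawn at most $2L\theta^{p-2}$ times in expectation. By Markov's inequality and a union bound, with probability at least $0.95$ every $\theta$ is drawn at most $40|\Theta|L\theta^{p-2}$ times. Each step meets $O(\log n)$ blocks, and there are fewer than $2n/d$ blocks in all. Hence $|\mathcal B_\theta|=\Ot(\min\{n/d,\theta^{p-2}\})\le\Ot(\Lambda\theta^2)$.

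The values of $m$ in \eqref{eq:premultiply} sum to at most $2m_\theta$. So the matrices have $\Ot(\sum_\theta|\mathcal B_\theta|m_\theta)=\Ot(d)$ rows in total. We stack them and multiply by $K$ once.
\end{proof}

Call $I$ \emph{long} if $\rho_I>d/\Lambda$, and \emph{short} otherwise. When a long interval ends, we compute $Ks_I$ in time $O(d^2)$.

\begin{lemma}\label{lem:query}
Assume \eqref{eq:proxy}, and let $B\in\mathcal B_\theta$. The query $(B,I,\theta)$ can be processed in time $\Ot(d+d\rho_I/\theta^2)$. The procedure applies at most one sketch $S_{B,m}$ to the vector $y=(u_i^\top\delta_I)_{i\in B}$, where $m$ is determined by $\rho_I$ and $\theta$. The answer is exact provided that this application meets the guarantee of Lemma~\ref{lem:cs}.
\end{lemma}

\begin{proof}
By \eqref{eq:proxy} and $\theta\ge1$, the answer can be nonzero only where $|y_i|>2\eta\theta$. If $\rho_I\le(\eta\theta)^2$, then $|y_i|\le\norm{\delta_I}\le\eta\theta$ for all $i$, and we return zero.

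Otherwise let $m$ be the least power of two that is at least $16L\rho_I/(\eta\theta)^2$. Then $m\le32L\rho_I/(\eta\theta)^2=\Ot(\rho_I/\theta^2)$. If $m>Ld$, then $|B|\le m$, and we evaluate $\hat a_i^\top x_I$ for all $i\in B$ in time $O(md)$.

If $m\le Ld$, we compute $S_{B,m}y=S_{B,m}\hat A_BKs_I$ in time $\Ot(md)$ as follows. For long $I$, we multiply $S_{B,m}\hat A_B$ by the known vector $Ks_I$. For short $I$ we have $m\le m_\theta$, and we multiply the matrix \eqref{eq:premultiply} by $s_I$.

Every block lies in some $G_k$, so $\norm y^2\le L\rho_I$ by Lemma~\ref{lem:setup}(d). Lemma~\ref{lem:cs} therefore gives $y'$ with $\norm{y'-y}_\infty\le\eta\theta/2$. The set $\{i:|y_i'|>\eta\theta\}$ contains every $i$ with $|y_i|>2\eta\theta$. Its members have $|y_i|>\eta\theta/2$, so there are at most $4L\rho_I/(\eta\theta)^2\le m$ of them; we abort if there are more. We evaluate $[\hat a_i^\top x_I]_\theta$ on this set in time $O(md)$ and return zero elsewhere.
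\end{proof}

\subsubsection{Correctness and running time}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\textbf{Correctness.} For the analysis, define a \emph{reference run} with the same draws and the same sequence of Gaussian vectors as the real run. It evaluates \eqref{eq:estimate} directly, without sketches. Whenever $\rho_I$ or $x_I$ violates \eqref{eq:proxy}, it replaces that value by $\norm{\delta_I}^2$ or $Ks_I$, respectively.

The reference run always satisfies Step 2(b) and never looks at future draws. So Lemmas~\ref{lem:converge} and~\ref{lem:move} apply to it. The probes used for $I$ are independent of $\delta_I$. By a union bound over the $\Ot(n)$ intervals and $O(n)$ rows, with high probability no replacement occurs.

The reference run is also independent of all the matrices $S_{B,m}$. Conditioned on it, its $\Ot(n)$ queries specify fixed vectors $y$ and fixed parameters $m$. With high probability, Lemma~\ref{lem:cs} therefore succeeds on all of them.

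Both events hold with probability at least $0.9$. When they do, Lemma~\ref{lem:query} and induction on $t$ show that the real run coincides with the reference run.

\textbf{Running time.} In the reference run, let $X$ be the total number of nonzero $z_i$, and let $Y=\sum_I\rho_I$. By Lemmas~\ref{lem:converge} and~\ref{lem:move} and Markov's inequality, $X+Y=\Ot_p(d)$ with probability at least $0.95$. Assume this, that the two runs coincide, and that the event of Lemma~\ref{lem:blocks} holds. Preprocessing takes time $\Ot_p(\nnz(A)+d^\omega)$, and the remaining costs are as follows.
\begin{enumerate}
\item Maintaining the $s_t$ and $s_I$ and combining stored answers takes time $\Ot((T+X)d)$.
\item At most $JX$ intervals have $s_I\ne0$, so we use $\Ot(X+Y)=\Ot_p(d)$ probes. Generating and using them takes time $\Ot_p(d^\omega)$.
\item At most $\Lambda Y/d$ intervals are long. Their products $Ks_I$ take time $O(\Lambda dY)$.
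\item There are $\Ot(T)$ distinct queries. By Lemmas~\ref{lem:blocks} and~\ref{lem:query}, they take time
\[
\Ot\Big(Td+\sum_{\theta\in\Theta}|\mathcal B_\theta|\sum_I\frac{d\rho_I}{\theta^2}\Big)=\Ot(Td+\Lambda dY).
\]
\end{enumerate}
By Lemma~\ref{lem:lambda}, the total is $\Ot_p(\nnz(A)+d^\omega+D_p(n,d))$. We stop the algorithm if it exceeds this bound.

\textbf{Failure probability.} Lemma~\ref{lem:setup}, the output guarantee of Lemma~\ref{lem:converge}, and the agreement of the two runs each fail with probability at most $0.1$. Lemma~\ref{lem:blocks} and the bound on $X+Y$ each fail with probability at most $0.05$. The sum is $0.4$.
\end{proof}

\section{High-Accuracy Regression for Every $p>1$}

We first treat the residual problem for $p\le2$, and then deduce both parts of Theorem~\ref{thm:main}.

\subsection{The Residual Problem for $1<p\le2$}

After sparsifying, we run the Frank--Wolfe method \cite{FW56}. Each direction is replaced by a single random coordinate, as in Maurey's empirical method.

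\begin{theorem}\label{thm:small}
For $1<p\le2$, the residual problem can be solved with probability at least $1/2$ in time $\Ot_p(\nnz(A)+d^\omega)$.
\end{theorem}

\begin{proof}
\textbf{Sparsification.} Here $\varphi(r,y)=\min\{r^{p-2}y^2,|y|^p\}$ for $r>0$, and $\varphi(0,y)=|y|^p$. The function $\sqrt{\varphi(r,\cdot)}$ is even, vanishes at zero, and is concave and increasing on $[0,\infty)$. Hence it is subadditive. It also grows by a factor of at least $\mu^{p/2}$ when its argument is scaled by $\mu\ge1$. So Lemma~\ref{lem:sparsify} applies, and we take $c=1100$.

Both $\Gamma$ and $\tilde\Gamma$ are continuous and nondecreasing along rays from the origin, and $\Gamma$ is unbounded on each ray. Therefore $\tilde\Gamma(x^*)\le4\sigma/3$, and $\tilde\Gamma(x)\le510\cdot4\sigma/3=680\sigma$ implies $\Gamma(x)<1100\sigma$.

Let $m=\Ot(d)$ be the number of terms of $\tilde\Gamma$. By homogeneity of $\varphi$, we can absorb the weights and a common scale factor into the $r_i$ and $a_i$. We may thus assume that $\tilde\Gamma(x)=\sum_{i\le m}\varphi(r_i,a_i^\top x)$ and $\tilde\Gamma(x^*)\le m$. It remains to find $x\in\X$ with $\tilde\Gamma(x)\le510m$.

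\textbf{Reduction to a quadratic.} Put $\lambda_i=\max\{1,r_i\}^{p-2}\le1$ and $\bar\varphi_i(y)=\min\{\lambda_iy^2,|y|^p\}$. Then $\bar\varphi_i\le\varphi(r_i,\cdot)\le\bar\varphi_i+1$, since the two functions differ only for $|y|<1$. For $z\in\R^m$ define
\[
Q(z)=\min_{x\in\X}\sum_i\lambda_i(a_i^\top x-z_i)^2,
\]
and let $x(z)$ attain the minimum. This is the squared distance from $(\sqrt{\lambda_i}z_i)_i$ to an affine subspace. So $Q$ is a convex quadratic with Hessian at most $2I$, and we compute it explicitly in time $\Ot(d^\omega)$. Subadditivity of $\sqrt{\bar\varphi_i}$ gives $\bar\varphi_i(y)\le2\lambda_i(y-z_i)^2+2|z_i|^p$, and hence
\begin{equation}\label{eq:split}
\tilde\Gamma(x(z))\le m+2Q(z)+2\norm z_p^p.
\end{equation}
Set $z_i^*=a_i^\top x^*$ if $\bar\varphi_i(a_i^\top x^*)=|a_i^\top x^*|^p$, and $z_i^*=0$ otherwise. Then $Q(z^*)+\norm{z^*}_p^p\le m$.

\textbf{Iteration.} Start from $z^{(0)}=0$. For $k=0,\dots,m-1$, let $s^{(k)}\neq0$ minimize $\nabla Q(z^{(k)})^\top s$ subject to $\norm s_p^p\le m$. This minimizer has a closed form, and $\norm{s^{(k)}}_1\le m$. Draw $i$ with probability proportional to $|s_i^{(k)}|$, and set
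\[
\hat s^{(k)}=\norm{s^{(k)}}_1\sgn(s_i^{(k)})e_i,\qquad z^{(k+1)}=(1-\mu_k)z^{(k)}+\mu_k\hat s^{(k)},\qquad\mu_k=\frac2{k+2}.
\]
The gradient is affine in $z$, so we can update it using one column of the Hessian. All $m$ steps together take time $O(m^2)$.

Given the past, $\hat s^{(k)}$ has mean $s^{(k)}$, and $\norm{\hat s^{(k)}-z^{(k)}}\le2m$. Convexity gives $\nabla Q(z^{(k)})^\top(s^{(k)}-z^{(k)})\le Q(z^*)-Q(z^{(k)})$. So $\gamma_k=\E Q(z^{(k)})-Q(z^*)$ satisfies
\[
\gamma_{k+1}\le(1-\mu_k)\gamma_k+4m^2\mu_k^2.
\]
Since $\mu_0=1$, induction gives $\gamma_k\le16m^2/(k+2)$ for $k\ge1$. Thus $\E Q(z^{(m)})\le17m$.

Next, $z^{(m)}=\sum_k\pi_k\hat s^{(k)}$, where the weights $\pi_k=\frac{2(k+1)}{m(m+1)}\le\frac2m$ sum to one. The vector $\bar s=\sum_k\pi_ks^{(k)}$ has $\norm{\bar s}_p^p\le m$. The difference $e=z^{(m)}-\bar s$ is a sum of martingale differences, so $\E\norm e^2\le m^2\sum_k\pi_k^2\le2m$. Since $\norm e_p^p\le m+\norm e^2$, we get $\E\norm{z^{(m)}}_p^p\le2m+2\cdot3m=8m$.

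By \eqref{eq:split}, $\E\tilde\Gamma(x(z^{(m)}))\le51m$. Markov's inequality gives the bound $510m$ with probability at least $0.9$.
\end{proof}

\subsection{From the Residual Problem to (P1)}

The following argument is the iterative refinement of \cite{AKPS19}, in the form that we need.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $f(x)=\norm{Ax-b}_p^p$, and let $x^\circ$ be optimal with value $f^\circ$. Apply Lemma~\ref{lem:ose} to $[A\ b]$, and start from the minimizer of $\norm{S(Ax-b)}$ subject to $Cx=v$. With high probability its value under $f$ is at most $(3n)^{p/2}f^\circ$.

One round starts from a feasible $x$ with $f(x)>0$. Put $r=|Ax-b|$ and $g=\nabla f(x)$. For each $\nu=2^{-k}f(x)$ with $0\le k\le\lceil\log_2(2/\epsilon)\rceil$, run the algorithm of Theorem~\ref{thm:large} or~\ref{thm:small} on
\[
\X=\{\Delta:C\Delta=0,\ g^\top\Delta=-\nu\},\qquad\sigma=\nu/c_p.
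\]
Discard any call that exceeds its time bound or does not return a point $\Delta\in\X$. Then move to the best of $x$ and the points $x+\mu\Delta$, where $\mu\in(0,1]$ is a constant chosen below.

Suppose that $f(x)>(1+\epsilon)f^\circ$. Then the gap $\gamma=f(x)-f^\circ$ is at least $\epsilon f(x)/2$, so one of the values $\nu$ lies in $(\gamma/2,\gamma]$. We check the promise for this $\nu$. The function $V(\Delta)=f(x+\Delta)-f(x)-g^\top\Delta$ is convex and vanishes at zero, and $c_p\Gamma\le V\le C_p\Gamma$ by Lemma~\ref{lem:bregman}. For $\Delta^\circ=x^\circ-x$ we have $-g^\top\Delta^\circ=\gamma+V(\Delta^\circ)$. With $\lambda=\nu/(\gamma+V(\Delta^\circ))\le1$, the point $\lambda\Delta^\circ$ lies in $\X$, and
\[
c_p\Gamma(\lambda\Delta^\circ)\le V(\lambda\Delta^\circ)\le\lambda V(\Delta^\circ)\le\nu.
\]

So with probability at least $1/2$ this call returns $\Delta\in\X$ with $\Gamma(\Delta)=O_p(\nu)$. For a small enough $\mu$ depending only on $p$, we then have
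\[
f(x+\mu\Delta)\le f(x)-\mu\nu+C_p\mu^{\min\{2,p\}}\Gamma(\Delta)\le f(x)-\mu\nu/2\le f(x)-\mu\gamma/4.
\]
The gap never increases. Until the target accuracy is reached, each round multiplies it by at most $1-\mu/4$ with conditional probability at least $1/2$. Hence $O_p(\log(n/\epsilon))$ rounds suffice with high probability. They make $O_p(\log^2(n/\epsilon))$ calls in total.
\end{proof}

\subsection{The Dual Problem (P2)}

Passing to the dual is standard \cite{AKPS19,JLLS24}. We include the details to show that the output is exactly feasible.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
We may assume $v\ne0$. Use part 1 to find a $(1+\epsilon')$-approximate solution $x$ of $\min_{v^\top x=1}\norm{Ax}_q^q$, and put $y=Ax$. Let $F(y)=\sgn(y)|y|^{q-1}/\norm y_q^q$, with signs and powers taken entrywise. With $S$ from Lemma~\ref{lem:ose} and $M=A^\top S^\top SA$, return
\[
z=F(y)+S^\top SAM^{-1}\big(v-A^\top F(y)\big).
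\]
Then $A^\top z=v$, and computing $z$ from $x$ takes time $\Ot(\nnz(A)+d^\omega)$.

For the analysis, scale $A$ so that the optimal $y^\circ=Ax^\circ$ has $\norm{y^\circ}_q=1$, and put $z^\circ=F(y^\circ)$. By optimality $A^\top z^\circ$ is a multiple of $v$, and pairing with $x^\circ$ shows that $A^\top z^\circ=v$. We have $\norm{z^\circ}_p=1$, while every feasible $z'$ has $1=(z')^\top y^\circ\le\norm{z'}_p$. So $z^\circ$ is optimal for (P2).

Apply Lemma~\ref{lem:bregman} with exponent $q$ at $y^\circ$. The linear terms sum to $qv^\top(x-x^\circ)=0$. Since $|y_i^\circ|\le1$, we obtain $\min\{|y_i-y_i^\circ|^2,|y_i-y_i^\circ|^q\}\le\epsilon'/c_q$ for all $i$. The map $s\mapsto\sgn(s)|s|^{q-1}$ is H\"older continuous on $[-2,2]$, and $1\le\norm y_q^q\le1+\epsilon'$. Hence $e=z^\circ-F(y)$ satisfies $\norm e_\infty=O_p((\epsilon')^{c})$ for some $c>0$ depending only on $p$.

Finally, $z-z^\circ=S^\top SAM^{-1}A^\top e-e$. We have $\norm S\le\sqrt n$ and, with high probability,
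\[
\norm{SAM^{-1}A^\top e}^2=e^\top AM^{-1}A^\top e\le2\norm e^2.
\]
Therefore $\norm{z-z^\circ}_p\le\sqrt n\,\norm{z-z^\circ}=O_p(n^{3/2}(\epsilon')^c)$. Choosing $\epsilon'=(\epsilon/n)^{c'}$ with a large enough $c'$ depending on $p$ gives $\norm z_p^p\le1+\epsilon$.
\end{proof}

\end{document}
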